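# The Exact Price of Continuity in Adversarial Robust Reject Option Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier used for high-risk decisions should withstand small input perturbations and should be able to abstain. Shah, Chaudhari and Manwani (2024) introduced a loss $\ell_d^\gamma$ for this setting, with rejection cost $d<1/2$ and attack radius $\gamma$. They conjectured that a shifted Double Sigmoid Loss (DSL) is calibrated to it for linear classifiers. How close to calibration can a surrogate come? We answer this question exactly. In their setting, every continuous surrogate leaves a worst-case excess conditional risk of at least $d(1-d)/(2-d)$, however small $\gamma>0$ is. The conjecture is therefore false. Yet a suitably shifted DSL attains this bound, so it is optimal among all continuous surrogates. The best convex loss leaves exactly $d(1-d)$. More generally, for every compact hypothesis set satisfying two regularity conditions, the optimal value is $0$, $d(1-d)/(2-d)$ or $d$, and we give a criterion that decides which. The result covers generalized linear models, ReLU networks and learned rejection thresholds.

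## 1. Introduction

Adversarial training and abstention are two safeguards against costly errors. Both lead to discontinuous target losses, which are replaced in practice by continuous surrogates. The first requirement on a surrogate is "calibration": minimizing its conditional risk at an input should minimize the conditional target risk at that input.

Each safeguard alone admits continuous calibrated surrogates. A convex hinge loss works for abstention (Bartlett and Wegkamp, 2008), and a supremum-based ramp loss works for robustness (Awasthi et al., 2021b). Shah et al. (2024) began the study of the two together. They gave negative results for convex losses and for losses with quasi-concave conditional risk, and argued that the minimizer must jump as the class probability varies. They proposed the shifted DSL and the shifted Double Ramp Loss (DRL) as candidates. Proving calibration, and treating nonlinear models, were left open.

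We show that the combination has an obstruction that neither safeguard has alone. At some inputs no hypothesis can predict robustly, and abstaining is optimal even when the label is almost certain. At inputs arbitrarily close to these, a robust prediction exists and is much better than abstaining. A continuous surrogate cannot serve both. We measure the damage by the *calibration level*, the largest excess conditional target risk that survives minimization of the surrogate. Level $0$ means calibration, and always abstaining already guarantees level $d$.

### Key Contributions

- We prove that the optimal level of a continuous surrogate is $0$, $d(1-d)/(2-d)$ or $d$ for every regular compact hypothesis set, with any number of labels (Theorem 6). We construct an optimal surrogate in each case.
- We disprove the conjecture on the shifted DSL, and prove instead that this loss is exactly optimal for a shift slightly larger than $\gamma$ (Theorem 10). A steep shifted DRL is worse than a convex loss (Proposition 11).
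- For linear classifiers on the unit ball we obtain the following values. Each is a lower bound that is attained.

| Class of surrogates | Optimal level | Value at $d=0.2$ |
|---|---|---|
| Quasi-concave conditional risk | $(1-d)/2$ | 0.400 |
| Continuous, uniform calibration | $d$ | 0.200 |
| Continuous, threshold $\rho\ge0$ learned | $d$ | 0.200 |
| Convex margin-based | $d(1-d)$ | 0.160 |
| **All continuous** | $d(1-d)/(2-d)$ | **0.089** |
| Continuous, drawn at random | $d(1-d)/(1+\sqrt{1-d})^2$ | 0.045 |

## 2. Related Work

### 2.1 Calibration under Adversarial Perturbations

Bao et al. (2020) show that convex losses are not calibrated for robust linear classification, while certain continuous nonconvex losses are. Awasthi et al. (2021a,b, 2022) treat further hypothesis sets, and Meunier et al. (2022) study shifted odd losses. Awasthi et al. (2021a) also show that continuous surrogates are not *consistent* without distributional assumptions. That result concerns a setting in which continuous calibrated losses exist. Our lower bounds concern the weaker, pointwise requirement. The corrigendum of Bao et al. already distinguishes the inputs at which a robust prediction is possible. Without rejection, however, all linear classifiers are equally bad at the other inputs, so no conflict arises.

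### 2.2 Reject Option Classification

The optimal rejection rule is due to Chow (1970). Surrogates include the generalized hinge loss (Bartlett and Wegkamp, 2008), the DRL (Manwani et al., 2015) and the DSL (Shah and Manwani, 2020; Kalra et al., 2021). Kato et al. (2020) and Chen et al. (2023) combine rejection with adversarial training. Montreuil et al. (2025) study robust two-stage deferral, which has a different target loss. The closest work is Shah et al. (2024), from which we take the target loss, the two shifted losses and the idea of a "minima jump".

### 2.3 Inconsistent Surrogates

Osokin et al. (2017) introduced consistency up to a level, and Struminsky et al. (2018) developed it for convex surrogates. Our uniform level is their notion adapted to a hypothesis set. We mainly use its pointwise version, for which lower bounds are stronger.

## 3. Preliminaries

### 3.1 Notations

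Fix $d\in(0,1/2)$ and $\gamma>0$. Write $[t]_+=\max\{0,t\}$ and $[t]_0^1=\min\{1,[t]_+\}$. Two constants recur:

$$
p^\star=\frac{d}{2-d},\qquad \kappa=\frac{d(1-d)}{2-d}=(1-d)p^\star=d-p^\star .
$$

Note that $d/3<\kappa<d/2$ and $\kappa\le 1/6$.

### 3.2 Robust Reject Option Classifiers

Let $\mathcal X\subset\mathbb R^n$ be compact, and let $\mathcal Y$ be a finite set of at least two labels. The hypothesis set $\mathcal H$ is a compact metric space with continuous scores $s_k:\mathcal H\times\mathbb R^n\to\mathbb R$, $k\in\mathcal Y$. At most one score is positive at any $(h,\mathbf x)$. The hypothesis $h$ predicts $k$ if $s_k(h,\mathbf x)>0$, and rejects if no score is positive. The usual binary classifier with function $f$ and threshold $\rho\ge0$ has $s_k=kf(\mathbf x)-\rho$ for $k=\pm1$.

For any fixed norm, define the continuous functions

$$
u_k(h,\mathbf x)=\min_{\|\mathbf x'-\mathbf x\|\le\gamma}s_k(h,\mathbf x'),\qquad
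v_k(h,\mathbf x)=\max_{\|\mathbf x'-\mathbf x\|\le\gamma}s_k(h,\mathbf x').
$$

**Definition 1 (Target loss).**

$$
\ell_d^\gamma(h,\mathbf x,y)=(1-d)\,\mathbb 1\Big\{\max_{j\ne y}v_j(h,\mathbf x)>0\Big\}+d\,\mathbb 1\{u_y(h,\mathbf x)\le0\}.
$$

For $s_k=kf-\rho$ this is exactly the loss of Shah et al. (2024). We abbreviate it to $T$.

We say that $h$ *certifies* $k$ at $\mathbf x$ if $u_k(h,\mathbf x)>0$. Let $\mathcal X_k$ be the set of $\mathbf x\in\mathcal X$ at which some hypothesis certifies $k$. It is relatively open in $\mathcal X$.

### 3.3 Calibration Level

A *continuous surrogate* is any continuous function $L:\mathcal H\times\mathcal X\times\mathcal Y\to\mathbb R$. It may depend on the parameters and on the input in any way. In particular, it may contain a supremum over perturbations or a regularizer.

For a loss $L$ and a distribution $\eta$ on $\mathcal Y$, put

$$
\mathcal C_L(h,\mathbf x,\eta)=\sum_y\eta_yL(h,\mathbf x,y),\qquad
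\mathcal C_L^*=\inf_{h\in\mathcal H}\mathcal C_L,\qquad
\Delta\mathcal C_L=\mathcal C_L-\mathcal C_L^* .
$$

We call $\Delta\mathcal C_T$ the *target excess*.

**Definition 2 (Calibration level).** The level of $L$ at $(\mathbf x,\eta)$ and the level of $L$ are

$$
\lambda_L(\mathbf x,\eta)=\inf_{\delta>0}\ \sup_{h}\big\{\Delta\mathcal C_T(h,\mathbf x,\eta):\Delta\mathcal C_L(h,\mathbf x,\eta)<\delta\big\},
\qquad
\Lambda(L)=\sup_{\mathbf x,\eta}\lambda_L(\mathbf x,\eta).
$$

The uniform level $\Lambda^{\mathrm u}(L)\ge\Lambda(L)$ is obtained by moving the supremum over $(\mathbf x,\eta)$ inside the infimum.

Thus $\Lambda(L)=0$ is $\mathcal H$-calibration, and $\Lambda^{\mathrm u}(L)=0$ is uniform $\mathcal H$-calibration (Steinwart, 2007, Definitions 2.7 and 2.15).

For a distribution on $\mathcal X\times\mathcal Y$, let $\mathcal R_L(h)=\mathbb E\,L(h,\mathbf x,y)$ and $\mathcal R_L^*=\inf_h\mathcal R_L(h)$. Call the distribution *$L$-minimizable* if $\mathcal R_L^*=\mathbb E\,\mathcal C^*_L(\mathbf x,\eta(\mathbf x))$. Steinwart's passage from calibration to consistency has the following quantitative form.

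**Proposition 3.** *For continuous $L$, the level $\Lambda(L)$ is the smallest constant such that, for every $L$-minimizable distribution,*

$$
\mathcal R_L(h_m)\to\mathcal R_L^*\quad\Longrightarrow\quad\limsup_m\mathcal R_T(h_m)\le\mathcal R_T^*+\Lambda(L).
$$

## 4. Proposed Work: The Optimal Calibration Level

### 4.1 Analysis of the Target Conditional Risk

**Lemma 4.** *Let $J=\{j:v_j(h,\mathbf x)>0\}$. Then*

$$
\mathcal C_T(h,\mathbf x,\eta)=
\begin{cases}
d & \text{if } J=\emptyset,\\
1-\eta_k & \text{if } h \text{ certifies } k,\\
d+(1-d)(1-\eta_k) & \text{if } J=\{k\}\text{ and } h \text{ does not certify } k,\\
1 & \text{if } |J|\ge2 .
\end{cases}
$$

*Suppose some hypothesis has $J=\emptyset$ at $\mathbf x$. Let $k$ be a most likely label and $p=1-\eta_k$. Then $\mathcal C_T^*(\mathbf x,\eta)$ equals $\min\{d,p\}$ if $\mathbf x\in\mathcal X_k$, and $d$ otherwise.*

### 4.2 A Trichotomy for Continuous Surrogates

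**Definition 5.** The set $\mathcal H$ is *regular* if both of the following hold.

- **(R1)** For each $\mathbf x\in\mathcal X$, some $h$ has $\max_jv_j(h,\mathbf x)<0$.
- **(R2)** Let $(h,\mathbf x)$ be a limit of pairs $(h_m,\mathbf x_m)\in\mathcal H\times\mathcal X$ in which $h_m$ certifies a label at $\mathbf x_m$. If $v_j(h,\mathbf x)=0$, then $v_j(h',\mathbf x)>0$ for some $h'$ arbitrarily close to $h$.

It is *guarded* if there is $\tau>0$ such that, for every $k$ and every $\mathbf x\in\mathcal X_k$, some $h$ certifies $k$ at $\mathbf x$ and has $\max_{j\ne k}v_j(h,\mathbf x)\le-2\tau$.

Condition (R1) says that robust abstention is available, and (R2) excludes degenerate ties. Every binary class with a fixed threshold $\rho>0$ is guarded, because $u_k>0$ forces $v_{-k}<-2\rho$.

Our upper bounds combine the double ramp shape of Manwani et al. (2015) with the supremum-based ramp of Awasthi et al. (2021b). The two ramps are positioned differently. For $\theta\in(0,1]$ and $\tau>0$, let

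$$
L_\theta(h,\mathbf x,y)=(1-d)\left[2+\frac{\max_{j\ne y}v_j(h,\mathbf x)}{\tau}\right]_0^1+d\left[\theta-\frac{u_y(h,\mathbf x)}{\tau}\right]_0^1 .
\tag{1}
$$

**Theorem 6.** *Let $\mathcal H$ be regular. The minimum of $\Lambda(L)$ over all continuous surrogates exists and is as follows, with $\tau$ in (1) sufficiently small.*

1. *If $\mathcal H$ is guarded and every $\mathcal X_k$ is closed, the minimum is $0$. Moreover, $\Delta\mathcal C_T\le\Delta\mathcal C_{L_1}$ everywhere.*
2. *If $\mathcal H$ is guarded and some $\mathcal X_k$ is not closed, the minimum is $\kappa=d(1-d)/(2-d)$. It is attained by $L_{1/2}$.*
3. *If $\mathcal H$ is not guarded, the minimum is $d$. It is attained by a surrogate that ignores the label.*

If $\mathcal X$ is connected, $\mathcal X_k$ is closed only when it is empty or all of $\mathcal X$. Calibration is then impossible as soon as a label can be certified at some inputs but not at others.

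The constant $\kappa$ comes from a choice at the boundary of $\mathcal X_k$. Abstaining there wastes $d-p$ at nearby points of $\mathcal X_k$. Attempting to predict wastes $(1-d)p$ at the boundary itself. The two costs are equal at $p=p^\star$.

### 4.3 Linear Models, Generalized Linear Models and ReLU Networks

**Corollary 7.** *Let $n\ge2$, let the norm be Euclidean, let $\mathcal X$ be the unit ball, and let $s_k=kf-\rho$ for $k=\pm1$. The optimal level of a continuous surrogate is as follows.*

1. *For $\mathcal H_{\rm lin}=\{\mathbf x\mapsto\mathbf w\cdot\mathbf x:\|\mathbf w\|=1\}$ with fixed $\gamma<\rho<1-\gamma$, it is $\kappa$. It becomes $0$ if $\mathcal X$ is replaced by the unit sphere.*
2. *For $\mathcal H_{\rm lin}$ with $\rho$ learned in $[\rho_0,\rho_1]$, where $0\le\rho_0<1-\gamma$ and $\rho_1>\gamma$, it is $\kappa$ if $\rho_0>0$ and $d$ if $\rho_0=0$.*
3. *For networks $f=\sum_{i=1}^No_i[\mathbf w_i\cdot\mathbf x]_+$ with $\|\mathbf o\|_1\le U$ and $\|\mathbf w_i\|\le W$, and fixed $0<\rho<UW(1-\gamma)$, it is $\kappa$.*
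4. *Let $f=\omega(\mathbf w\cdot\mathbf x)+o$ with $\|\mathbf w\|=1$ and $|o|\le M$, where $\omega$ is continuous, odd and strictly increasing. Fix $\rho>\omega(\gamma)$. The optimal level is $\kappa$ if $\rho-\omega(1-\gamma)<M\le\rho+\omega(\gamma)$, and $0$ otherwise.*

Part 1 on the unit ball is the setting of Shah et al. (2024), which we call the *linear setting*. It follows that neither the shifted DSL nor the shifted DRL is calibrated there, for any parameters. Parts 1 and 4 also identify two remedies: normalizing the inputs, or allowing a large enough bias.

### 4.4 Uniform Calibration, Convex Losses and Quasi-Concave Risks

In the linear setting, write

$$
a=\rho-\gamma,\qquad b=\rho+\gamma,\qquad r=\|\mathbf x\|,\qquad \alpha=\mathbf w\cdot\mathbf x,\qquad p=\eta_{-1}.
$$

The score $\alpha$ ranges over $[-r,r]$. By Lemma 4,

$$
\mathcal C_T=
\begin{cases}
d & |\alpha|\le a,\\
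d+(1-d)p & a<\alpha\le b,\\
p & \alpha>b.
\end{cases}
\tag{2}
$$

The remaining cases follow from the symmetry $(\alpha,p)\mapsto(-\alpha,1-p)$. A margin-based loss $\ell(yf(\mathbf x))$ has conditional risk

$$
c_p(\alpha)=(1-p)\ell(\alpha)+p\,\ell(-\alpha).
$$

We say that $\ell$ has *no minima jump* if, for every $p$, the minimizers of $c_p$ on $[-1,1]$ form an interval. Convex losses have this property.

**Theorem 8.** *In the linear setting:*

1. *The minimum of $\Lambda^{\mathrm u}$ over continuous surrogates is $d$.*
2. *The minimum of $\Lambda$ over continuous margin-based losses with no minima jump is $d(1-d)$. It is attained by the convex generalized hinge loss.*
3. *The minimum of $\Lambda$ over margin-based losses with quasi-concave conditional risks is $(1-d)/2$.*

A minima jump therefore improves the optimal level by exactly the factor $2-d$.

**Location of the jump.** Let $L$ be continuous with $\Lambda(L)=\kappa$. For $p<p^\star$ we have $d-p>\kappa$, so its minimizers certify $+1$ whenever $r>b$. Letting $r\downarrow b$ shows that $\alpha=b$ is a minimizer at $r=b$. For $p>p^\star$ it cannot be one, since $(1-d)p>\kappa$. Hence on the sphere $\|\mathbf x\|=\rho+\gamma$, every optimal surrogate switches at $\eta_{+1}=2(1-d)/(2-d)$.

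**NOTE:** The characterization in Shah et al. (2024, Theorem 10) places the jump at $\eta_{+1}=1/2$. This is not correct as stated. By (2), rejection is strictly better than prediction for $1/2<\eta_{+1}<1-d$, so $\ell_d^\gamma$ itself violates their second condition. We do not use that characterization. Theorem 8 gives independent, sharp versions of the two negative results derived from it.

### 4.5 Failure on an Open Set

For strictly decreasing losses, the lower bound does not rely on a null set of inputs or on approximate minimization.

**Proposition 9.** *In the linear setting, let $\ell$ be a continuous, strictly decreasing margin-based loss, and let $\epsilon>0$. On a nonempty open set of pairs $(\mathbf x,p)$, every minimizer of the conditional $\ell$-risk has target excess at least $\kappa-\epsilon$. Moreover, there is a distribution with $\mathbf x$ uniform on a ball and $\eta$ constant for which every minimizer $\mathbf w$ of $\mathcal R_\ell$ satisfies $\mathcal R_T(\mathbf w)-\mathcal R_T^*\ge\kappa-\epsilon$.*

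## 5. Optimal Shifted Surrogates for $\ell_d^\gamma$

### 5.1 Shifted Double Sigmoid Loss

With $\sigma(t)=1/(1+e^{\mu t})$, the shifted DSL is

$$
\ell_{\rm ds}^{\mu,\beta}(z)=2d\,\sigma(z-\beta-\rho)+2(1-d)\,\sigma(z-\beta+\rho).
$$

Shah et al. require $\beta\ge\gamma$, which makes it an upper bound on $\ell_d^\gamma$. This range contains an optimal surrogate.

**Theorem 10.** *In the linear setting, let*

$$
\mu\ge\frac{1+\log(4/\kappa)}{\min\{\rho-\gamma,\,2\gamma\}} .
$$

*Then there is $\beta\in(\gamma,\gamma+1/\mu)$ with $\Lambda(\ell_{\rm ds}^{\mu,\beta})=\kappa$.*

The shift is any root in this interval of the scalar equation $c_{p^\star}(\rho+\gamma)=\min_{0\le\alpha\le\rho-\beta}c_{p^\star}(\alpha)$.

### 5.2 Larger Shifts and the Shifted Double Ramp Loss

With $\phi(t)=[(\mu-t)/(\mu+\mu^2)]_0^1$, the shifted DRL is

$$
\ell_{\rm dr}^{\mu,\beta}(z)=(1+\mu)\big(d\,\phi(z-\beta-\rho)+(1-d)\,\phi(z-\beta+\rho)\big).
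$$

It becomes steeper as $\mu$ decreases.

**Proposition 11.** *In the linear setting:*

1. *For fixed $\beta\in(\gamma,\rho)$, we have $\liminf_{\mu\to\infty}\Lambda(\ell_{\rm ds}^{\mu,\beta})\ge d$.*
2. *If $\beta\ge\gamma$, $0<\mu\le\rho-\beta$ and $\mu^2\le2\gamma$, then $\Lambda(\ell_{\rm dr}^{\mu,\beta})\ge d(1-d)/(1+\mu-d)>\kappa$. For $\mu<d$, this exceeds the level of the generalized hinge loss.*

### 5.3 Random Shifts

One may hedge between the two errors by drawing the surrogate at random. This helps, but does not restore calibration.

**Theorem 12.** *In case 2 of Theorem 6,*

$$
\min\ \sup_{\mathbf x,\eta}\ \mathbb E\,\lambda_L(\mathbf x,\eta)=\frac{d(1-d)}{(1+\sqrt{1-d})^2},
$$

*where the minimum is over Borel distributions of continuous surrogates $L$ under the supremum norm. It is attained by $L_\theta$ with $\theta$ uniform on $(0,1)$.*

**NOTE:** All proofs are given in the appendices.

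## 6. Conclusion and Future Work

We determined how close continuous surrogates can come to calibration for $\ell_d^\gamma$. For regular compact hypothesis sets there are only three possible answers. For linear classifiers on the ball the answer is $d(1-d)/(2-d)$, and the shifted DSL attains it.

The obstruction lies at the boundary of the region where robust prediction is possible. For guarded classes it disappears when the inputs stay away from that boundary. Our upper bounds are pointwise, and they yield risk guarantees through minimizability. Natural next questions are the optimal level for multiclass problems with $d\ge1/2$, and for rejection costs that depend on the size of the perturbation.

## Appendix A. Proofs of Proposition 3 and Lemma 4

**Proposition 3.** Minimizability implies that $\Delta\mathcal C_L(h_m,\mathbf x,\eta(\mathbf x))\to0$ in $L^1$. Pass to a subsequence that realizes $\limsup_m\mathcal R_T(h_m)$ and along which this convergence is almost sure. Then $\limsup_m\Delta\mathcal C_T(h_m,\mathbf x,\eta(\mathbf x))\le\Lambda(L)$ almost surely. The reverse Fatou lemma and $\mathcal R_T^*\ge\mathbb E\,\mathcal C_T^*$ give the bound.

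Conversely, a distribution supported on a single input $\mathbf x$ is minimizable. By Definition 2, it has a minimizing sequence whose target excess tends to $\lambda_L(\mathbf x,\eta)$. ∎

**Lemma 4.** At most one score is positive at each point, so $u_k>0$ implies $J=\{k\}$. The four values now follow by substitution in Definition 1. Only a certifying hypothesis can have risk below $d$. A label $j$ other than the most likely label $k$ has $1-\eta_j\ge1/2>d$. This gives the formula for $\mathcal C^*_T$. ∎

## Appendix B. Proof of Theorem 6

A *minimizer* at $(\mathbf x,\eta)$ means a minimizer of $\mathcal C_L(\cdot,\mathbf x,\eta)$. For continuous $L$, minimizers exist and have three properties.

- **(F1)** If a minimizer is a limit of hypotheses with target excess at least $t$, then $\lambda_L(\mathbf x,\eta)\ge t$. Indeed, their surrogate excess tends to zero.
- **(F2)** If every minimizer has an open neighbourhood on which the target excess is at most $t$, then $\lambda_L(\mathbf x,\eta)\le t$. Indeed, $\Delta\mathcal C_L$ is bounded away from zero on the compact complement of the union of these neighbourhoods.
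- **(F3)** If $h_m$ is a minimizer at $(\mathbf x_m,\eta_m)$ and $(h_m,\mathbf x_m,\eta_m)\to(h,\mathbf x,\eta)$, then $h$ is a minimizer at $(\mathbf x,\eta)$. This part of the maximum theorem (Berge, 1963) follows by taking limits in $\mathcal C_L(h_m,\mathbf x_m,\eta_m)\le\mathcal C_L(h',\mathbf x_m,\eta_m)$.

**Lemma 13.** *Let $\mathcal H$ be regular and $L$ continuous. Let $\mathbf x_m\in\mathcal X_k$ converge to $\mathbf x_0\notin\mathcal X_k$, and let $\eta_k=1-p$ with $p<d$. Then either $\lambda_L(\mathbf x_0,\eta)\ge(1-d)p$, or $\lambda_L(\mathbf x_m,\eta)\ge d-p$ for all large $m$.*

*Proof.* Suppose $\lambda_L(\mathbf x_m,\eta)<d-p$ along a subsequence, and take minimizers $h_m$ there. Since $\mathcal C_T^*(\mathbf x_m,\eta)=p$, their target risk is below $d$. By Lemma 4, they certify $k$.

Pass to a further subsequence with $h_m\to h_0$. By (F3), $h_0$ is a minimizer at $(\mathbf x_0,\eta)$. By continuity, $v_k(h_0,\mathbf x_0)\ge u_k(h_0,\mathbf x_0)\ge0$. Hence $h_0$ is a limit of hypotheses $h'$ with $v_k(h',\mathbf x_0)>0$: use (R2) if $v_k(h_0,\mathbf x_0)=0$, and take $h'=h_0$ otherwise.

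No such $h'$ certifies $k$, because $\mathbf x_0\notin\mathcal X_k$. So its target risk is at least $d+(1-d)p$, whereas $\mathcal C_T^*(\mathbf x_0,\eta)=d$. Apply (F1). ∎

By (R1), the continuous function $\mathbf x\mapsto\min_h\max_jv_j(h,\mathbf x)$ is negative on the compact set $\mathcal X$. Take $\tau$ so small that this function is at most $-2\tau$. If $\mathcal H$ is guarded, take $\tau$ small enough for Definition 5 as well.

For $\theta\in(0,1]$, let $p_\theta=d(1-\theta)/(1-d\theta)$. Then $p_\theta<d$, and

$$
p+(1-p)d\theta\le d\iff p\le p_\theta .
\tag{3}
$$

**Lemma 14.** *Let $\mathcal H$ be regular and guarded. Let $k$ be a most likely label and $p=1-\eta_k$. Then*

$$
\lambda_{L_\theta}(\mathbf x,\eta)\le
\begin{cases}
[d-p]_+\,\mathbb 1\{p>p_\theta\} & \text{if }\mathbf x\in\mathcal X_k,\\
(1-d)p\;\mathbb 1\{p\le p_\theta\} & \text{if }\mathbf x\notin\mathcal X_k .
\end{cases}
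$$

*Proof.* Write $C(h)=\mathcal C_{L_\theta}(h,\mathbf x,\eta)$. A hypothesis with $\max_jv_j\le-2\tau$ has loss $d$ for every label. If $\mathbf x\in\mathcal X_k$, the hypothesis given by guardedness has loss below $d\theta$ for the label $k$, and at most $1$ for the other labels. Therefore every minimizer $h$ satisfies

$$
C(h)\le d,\qquad\text{and}\qquad C(h)<p+(1-p)d\theta\ \text{ if }\mathbf x\in\mathcal X_k .
\tag{4}
$$

Fix a minimizer $h$, and let $I=\{j:v_j(h,\mathbf x)\ge-\tau\}$. If $|I|\ge2$, the first ramp in (1) equals $1$ for every label. Then $C(h)\ge1-d>d$, contradicting (4).

If $I=\{j\}$, both ramps equal $1$ for every label other than $j$. Then $1-\eta_j\le d$, so $j=k$ and $p\le d$. Three cases remain.

*Case i): $I=\emptyset$.* The second ramp equals $1$ for every label, so $C(h)\ge d$. All hypotheses near $h$ have target risk $d$. Their target excess is $0$ if $\mathbf x\notin\mathcal X_k$. If $\mathbf x\in\mathcal X_k$, it is $[d-p]_+$, and (3) and (4) give $p>p_\theta$.

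*Case ii): $I=\{k\}$ and $u_k(h,\mathbf x)>0$.* All hypotheses near $h$ certify $k$. Since $p\le d$, their target excess is $0$.

*Case iii): $I=\{k\}$ and $u_k(h,\mathbf x)\le0$.* Now $C(h)\ge p+(1-p)d\theta$. By (3) and (4), $p\le p_\theta$ and $\mathbf x\notin\mathcal X_k$. Hypotheses near $h$ have $v_j<0$ for all $j\ne k$, so their target excess is at most $(1-d)p$.

The lemma follows from (F2). ∎

**Part 1.** The function $\mathbf x\mapsto\max_h\min\{u_k,-\max_{j\ne k}v_j\}$ is continuous, and it is positive on the compact set $\mathcal X_k$. Decrease $\tau$ so that it is at least $2\tau$ on $\mathcal X_k$ for every $k$.

At each $\mathbf x\in\mathcal X_k$, some hypothesis then has $L_1$-loss $0$ for the label $k$ and $1$ for the others. At every $\mathbf x$, some hypothesis has $L_1$-loss $d$ for all labels. By Lemma 4, $\mathcal C^*_{L_1}\le\mathcal C_T^*$. Also $L_1\ge T$ pointwise. Hence $\Delta\mathcal C_T\le\Delta\mathcal C_{L_1}$.

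**Part 2.** Lemma 13 with $p=p^\star$ gives $\Lambda(L)\ge\kappa$ for every continuous $L$. Since $p_{1/2}=p^\star$, Lemma 14 gives $\Lambda(L_{1/2})\le\kappa$.

**Part 3.** Since $\mathcal H$ is not guarded and $\mathcal Y$ is finite, there are a label $k$ and points $\mathbf x_m\in\mathcal X_k$ such that every hypothesis certifying $k$ at $\mathbf x_m$ has $\max_{j\ne k}v_j>-1/m$. Let $\eta_k=1$, and suppose that $L$ is continuous with $\Lambda(L)<d$.

Minimizers $h_m$ at $(\mathbf x_m,\eta)$ must then certify $k$. Along a subsequence, $(h_m,\mathbf x_m)\to(h_0,\mathbf x_0)$. By (F3), $h_0$ is a minimizer at $(\mathbf x_0,\eta)$. By continuity, $v_j(h_0,\mathbf x_0)\ge0$ for some $j\ne k$.

By (R2), $h_0$ is a limit of hypotheses with $v_j(\cdot,\mathbf x_0)>0$. These have target risk $1$, while $\mathcal C_T^*\le d$. So (F1) gives $\Lambda(L)\ge1-d>d$, a contradiction.

For the upper bound, let $L_{\rm rej}(h,\mathbf x,y)=\max_jv_j(h,\mathbf x)$. Any $h$ with $\Delta\mathcal C_{L_{\rm rej}}<2\tau$ has all $v_j<0$, and hence target risk $d$. Thus

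$$
\Lambda(L_{\rm rej})\le\Lambda^{\mathrm u}(L_{\rm rej})\le d.
\tag{5}
$$

This bound uses only (R1). ∎

## Appendix C. Proof of Corollary 7

In each part, $\mathcal H$ is the compact set of parameters.

**Parts 1 and 2.** Part 1 is the case $\rho_0=\rho_1=\rho$. With $\alpha=\mathbf w\cdot\mathbf x$, we have $u_k=k\alpha-\gamma-\rho$ and $v_k=k\alpha+\gamma-\rho$. Taking $\mathbf w\perp\mathbf x$ and $\rho=\rho_1$ verifies (R1).

At a limit of pairs certifying $k$, we have $k\alpha\ge\rho+\gamma>0$, so $v_k\ge2\gamma>0$. If $v_{-k}=0$, an arbitrarily small rotation of $\mathbf w$ decreases $k\alpha$ and makes $v_{-k}$ positive. This verifies (R2).

Here $\mathcal X_k=\{\mathbf x\in\mathcal X:\|\mathbf x\|>\rho_0+\gamma\}$. On the ball this set is not closed, and on the unit sphere it is the whole space. If $\rho_0>0$, the class is guarded.

If $\rho_0=0$, a hypothesis certifying $k$ has $k\alpha\le\|\mathbf x\|$ and $\rho<\|\mathbf x\|-\gamma$. Hence $v_{-k}>-2(\|\mathbf x\|-\gamma)$. Letting $\|\mathbf x\|\downarrow\gamma$ shows that the class is not guarded.

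**Parts 3 and 4.** The threshold is fixed and positive, so both classes are guarded. For (R1), take $f=0$ in Part 3, and take $\mathbf w\perp\mathbf x$ and $o=0$ in Part 4.

At a limit of pairs certifying $k$, we have $kf\ge\rho$ on the perturbation ball. So $v_{-k}<0$, and $v_k>0$ unless $kf$ is identically $\rho$ on that ball. This is impossible in Part 3 by positive homogeneity, and in Part 4 by strict monotonicity. Thus (R2) holds.

Finally,

$$
\max_hu_k=UW[\|\mathbf x\|-\gamma]_+-\rho\quad\text{in Part 3},\qquad
\max_hu_k=\omega(\|\mathbf x\|-\gamma)+M-\rho\quad\text{in Part 4}.
$$

For the first formula, use $|f(\mathbf x')|\le UW\|\mathbf x'\|$ at the point of the perturbation ball nearest the origin. A single neuron aligned with $\mathbf x$ attains this bound. The second formula follows from monotonicity and oddness.

Both expressions are continuous and nondecreasing in $\|\mathbf x\|$. So $\mathcal X_k$ fails to be closed exactly when the expression is nonpositive at $\|\mathbf x\|=0$ and positive at $\|\mathbf x\|=1$. These are the stated conditions. Theorem 6 now gives all four parts. ∎

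## Appendix D. Proof of Theorem 8

**Part 1.** The upper bound is (5). Suppose $\Lambda^{\mathrm u}(L)<d$. Take $p=0$, a unit vector $\mathbf e$, and $\mathbf x_m=r_m\mathbf e$ with $r_m\downarrow b$. Minimizers $\mathbf w_m$ satisfy $\mathbf w_m\cdot\mathbf x_m>b$, so $\mathbf w_m\to\mathbf e$.

Choose unit vectors $\mathbf w'_m$ with $\mathbf w_m'\cdot\mathbf x_m=b$. These also converge to $\mathbf e$, so by continuity their surrogate excess tends to $0$. Their target excess is $d$, a contradiction.

For margin-based losses, both conditional risks depend on $\mathbf w$ only through $\alpha$. From now on we apply (F1)–(F3) directly to $\alpha\in[-r,r]$.

**Part 2.** For the lower bound, we may assume $\Lambda(\ell)<d$. Take $r=1$. All minimizers exceed $b$ when $p=0$, and all lie below $-b$ when $p=1$. The sets

$$
\{p:\text{some minimizer is}\ge b\},\qquad\{p:\text{some minimizer is}\le b\}
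$$

are therefore nonempty. They are closed by (F3) and cover $[0,1]$, so they share a point $p$. Since the minimizers form an interval, $b$ is a minimizer for this $p$. Its target excess is at least

$$
d+(1-d)p-\min\{d,p\}=\max\{(1-d)p,\ d(1-p)\}\ge d(1-d).
$$

For the upper bound, take the generalized hinge loss $\ell(z)=\max\{0,\,1-z,\,1-\tfrac{1-d}{d}z\}$. By symmetry let $p\le1/2$. Then $c_p(\alpha)=1+\frac{p-d}{d}\alpha$ on $[0,1]$, and $c_p(\alpha)=1+\frac{1-p-d}{d}|\alpha|$ on $[-1,0]$.

- If $p>d$, the only minimizer is $0$, and the target excess vanishes near it.
- If $p<d$ and $r>b$, the only minimizer is $r$, and the target excess vanishes near it.
- Otherwise $p\le d$, $\mathcal C^*_T=d$, and all minimizers are nonnegative. By (2), the target excess near them is at most $(1-d)p\le d(1-d)$.

Apply (F2).

**Part 3.** Take $p=1/2$ and $r=b$. An even quasi-concave function on $[-b,b]$ is minimized at $b$, where the target excess is $(1-d)/2$.

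Conversely, take $\ell(z)=1-z$, whose conditional risks are affine. For $p=1/2$, every $\alpha$ has target excess at most $(1-d)/2$. For $p<1/2$, the only minimizer is $r$. The target excess near it is at most $(1-d)p$ if $r\le b$, and is $[p-d]_+$ if $r>b$. Both are at most $(1-d)/2$. The case $p>1/2$ is symmetric. ∎

## Appendix E. Proof of Proposition 9

If $\ell$ is strictly decreasing, then $\partial_pc_p(\alpha)=\ell(-\alpha)-\ell(\alpha)$ is strictly increasing in $\alpha$. This gives the increasing-differences property familiar from comparative statics (Milgrom and Shannon, 1994):

$$
\alpha<\alpha'\quad\Longrightarrow\quad p\mapsto c_p(\alpha')-c_p(\alpha)\ \text{ is strictly increasing.}
\tag{6}
$$

Let $m_p=\min_{|\alpha|\le a}c_p(\alpha)$. By (6), $c_p(b)-m_p$ is strictly increasing in $p$. So we can choose $p\in(0,d)$ with $|p-p^\star|<\epsilon$ and $c_p(b)\ne m_p$.

*Case i): $c_p(b)<m_p$.* Choose $r\in(a,b)$ with $c_p(r)<m_p$, and let $S=\{\alpha:a<|\alpha|<b\}$.

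*Case ii): $c_p(b)>m_p$.* Choose $r\in(b,1)$ with $c_p>m_p$ on $[b,r]$, and let $S=\{\alpha:\alpha<b\}$.

In both cases, the compact set $K$ of minimizers of $c_p$ on $[-r,r]$ lies in the open set $S$. Choose $\zeta>0$ so that the $2\zeta$-neighbourhood of $K$ lies in $S$. Fix $\mathbf x_0$ with $\|\mathbf x_0\|=r$.

Let $\mathbf x$ be uniform on the ball of radius $\delta$ around $\mathbf x_0$, and let $\eta_{-1}=p$. As $\delta\to0$, $\mathcal R_\ell(\mathbf w)$ converges to $c_p(\mathbf w\cdot\mathbf x_0)$ uniformly in $\mathbf w$. For small $\delta<\zeta$, every minimizer $\mathbf w$ of $\mathcal R_\ell$ therefore has $\mathbf w\cdot\mathbf x_0$ within $\zeta$ of $K$. So $\mathbf w\cdot\mathbf x\in S$ on the whole support.

In Case i), $\mathcal R_T(\mathbf w)\ge d+(1-d)p$, while for small $\delta$ a unit vector orthogonal to $\mathbf x_0$ has risk $d$. In Case ii), $\mathcal R_T(\mathbf w)\ge d$, while for small $\delta$ the vector $\mathbf x_0/r$ has risk $p$. Both differences exceed $\kappa-\epsilon$.

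The conditional risk at $(\mathbf x,p')$ also converges uniformly to $c_p(\mathbf w\cdot\mathbf x_0)$ as $(\mathbf x,p')\to(\mathbf x_0,p)$. The same argument therefore applies at all nearby pairs, which gives the open set. ∎

## Appendix F. Proof of Theorem 10

The lower bound is Corollary 7. For the upper bound, we first give a criterion for optimality.

**Lemma 15.** *In the linear setting, let $\ell$ be continuous and strictly decreasing. Then $\Lambda(\ell)\le\kappa$ if the following hold.*

- **(J1)** *Both $b$ and some $\alpha_0\in[0,a)$ minimize $c_{p^\star}$ on $[0,b]$.*
- **(J2)** *For every $r>b$, some $\alpha_1\in(b,r]$ has $c_{p^\star}(\alpha_1)<c_{p^\star}(b)$.*
- **(J3)** *If $p>d+\kappa$ and $\alpha>b$, then $c_p(\alpha)>c_p(0)$.*

*Proof.* By symmetry let $p\le1/2$. For $p<1/2$, all minimizers are nonnegative, since $c_p(-\alpha)-c_p(\alpha)=(1-2p)(\ell(-\alpha)-\ell(\alpha))$. For $p=1/2$, both conditional risks are even. So it suffices to consider a minimizer $\alpha\in[0,r]$.

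Property (6) has two consequences. If $p>p^\star$, then by (J1) the point $\alpha_0$ is strictly better than every point of $[a,b]$. If $p\le p^\star$ and $r>b$, then by (J1) and (J2) the point $\alpha_1$ is strictly better than every point of $[0,b]$.

- If $\alpha<a$, then $r\le b$ or $p>p^\star$. The target excess near $\alpha$ is $0$ in the first case, and at most $[d-p]_+\le\kappa$ in the second.
- If $a\le\alpha\le b$, then $p\le p^\star$, and hence $r\le b$. The target excess near $\alpha$ is at most $(1-d)p\le\kappa$.
- If $\alpha>b$, then $p\le d+\kappa$ by (J3). The target excess near $\alpha$ is $[p-d]_+\le\kappa$.

Apply (F2). ∎

**Step 1: decomposition of the conditional risk.** Scaling does not change the level, so let $\ell=\frac12\ell_{\rm ds}^{\mu,\beta}$. This loss is strictly decreasing. Put $\beta=\gamma+\xi/\mu$ with $\xi\in[0,1]$, and

$$
F(t)=\frac1{1+e^{-\mu t}},\qquad A=a-\frac\xi\mu,\qquad B=b+\frac\xi\mu,\qquad Q=e^{\mu(B-A)} .
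$$

Then $\ell(z)=d-dF(z-B)+(1-d)F(-z-A)$. The assumption on $\mu$ gives

$$
A>0,\qquad e^{-\mu A}\le\frac\kappa4,\qquad Q\ge e^{2\mu\gamma}\ge\frac4\kappa\ge24,\qquad \ell(0)\le d+\frac\kappa4 .
\tag{7}
$$

Write $c=c_{p^\star}$. Since $p^\star(1-d)=\kappa$ and $(1-p^\star)d=2\kappa$, we have $c=d+G+E$, where

$$
G(\alpha)=\kappa\big(F(\alpha-A)-2F(\alpha-B)\big),
$$

$$
E(\alpha)=(1-p^\star)(1-d)F(-\alpha-A)-p^\star d\,F(-\alpha-B).
$$

The first coefficient of $E$ exceeds the second, and $0<A<B$. Also, $F'$ is even and decreasing on $[0,\infty)$. Hence for $\alpha\ge0$,

$$
0<E(\alpha)\le e^{-\mu(\alpha+A)},\qquad E'(\alpha)<0 .
\tag{8}
$$

With $t=e^{\mu(\alpha-B)}$,

$$
\frac{G(\alpha)}{\kappa}=\frac{Qt}{1+Qt}-\frac{2t}{1+t}=\frac{t\,(Q-2-Qt)}{(1+Qt)(1+t)} .
\tag{9}
$$

The derivative $G'$ has the sign of $\sqrt Q(1+t)-\sqrt2(1+Qt)$, which is strictly decreasing in $t$. So $G$ first increases and then decreases.

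**Step 2: choice of the shift.** Let $D(\xi)=c(b)-\min_{[0,A]}c$. This is a continuous function of $\xi$.

At $\xi=0$ we have $A=a$ and $B=b$. On $[0,A]$ we have $Qt\le1$, so $c>d$ by (8) and (9). At $\alpha=b$ we have $t=1$, so $G(b)=-\kappa/(1+Q)$. Also

$$
E(b)\le e^{-\mu(a+b)}=\frac{e^{-2\mu a}}{Q}\le\frac{\kappa}{4Q}.
$$

Thus $c(b)<d$, and $D(0)<0$.

At $\xi=1$ and $\alpha=b$ we have $t=1/e$, so

$$
\frac{G(b)}\kappa\ge\frac{24}{24+e}-\frac{2}{1+e}>\frac14 .
$$

Thus $c(b)>d+\kappa/4\ge c(0)$, and $D(1)>0$.

Fix any $\xi\in(0,1)$ with $D(\xi)=0$. Let $\alpha_0$ minimize $c$ on $[0,A]$. Then $\alpha_0<a$ and $c(\alpha_0)=c(b)$.

**Step 3: verification of the criterion.** By (7), (8) and $c(b)\le c(0)$,

$$
G(b)<c(b)-d\le\frac\kappa4<\kappa\Big(\frac12-\frac2{1+Q}\Big)=G(A).
$$

Given the sign pattern of $G'$, this implies $G'(b)<0$ and $G\ge G(b)$ on $[A,b]$. Since $E'<0$, we obtain $c'(b)<0$ and $c\ge c(b)$ on $[A,b]$. Together with Step 2, this proves (J1) and (J2).

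For (J3), note that

$$
\ell(-b)=dF(b+B)+(1-d)F(b-A)\ge F(2\gamma)\ge1-\frac\kappa4 .
$$

So for $\alpha>b$ and $p>d+\kappa$,

$$
c_p(\alpha)\ge p\,\ell(-b)\ge p-\frac\kappa4>d+\frac\kappa4\ge\ell(0)=c_p(0).
$$

Lemma 15 completes the proof. ∎

## Appendix G. Proof of Proposition 11

Suppose a continuous margin-based loss satisfies $c_p(b)>\ell(0)$ for some $p<d$. Then $c_p>c_p(0)$ on $[b,r]$ for some $r\in(b,1]$. At this radius no minimizer certifies $+1$, so $\Lambda(\ell)\ge d-p$.

**Part 1.** Let $\ell=\frac12\ell_{\rm ds}^{\mu,\beta}$ with $\gamma<\beta<\rho$. As $\mu\to\infty$, we have $\ell(0)\to d$, $\ell(b)\to d$ and $\ell(-b)\to1$. So for each $p\in(0,d)$, the inequality $c_p(b)>\ell(0)$ holds for all large $\mu$. Let $p\downarrow0$.

**Part 2.** Let $\theta=1/(1+\mu)$ and $\ell=\theta\,\ell_{\rm dr}^{\mu,\beta}$. The assumptions give

$$
\ell(0)\le d,\qquad \ell(b)\ge d\,\phi(0)=d\theta,\qquad \ell(-b)\ge\phi(-2\gamma)=1 .
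$$

By (3), $c_p(b)>\ell(0)$ for every $p>p_\theta$. Hence

$$
\Lambda(\ell)\ge d-p_\theta=\frac{d(1-d)}{1+\mu-d}.
$$

This exceeds $\kappa$ because $\mu\le\rho-\beta<1$. It exceeds $d(1-d)$ when $\mu<d$. ∎

## Appendix H. Proof of Theorem 12

If $\|L-L'\|_\infty\le\delta/4$, then $\Delta\mathcal C_{L'}<\delta/2$ implies $\Delta\mathcal C_L<\delta$. So $\lambda_L(\mathbf x,\eta)$ is upper semicontinuous in $L$, and the expectation is well defined.

For $0\le p\le d$, let

$$
\Psi(p)=\frac{(1-d)\,p\,(d-p)}{d(1-p)}=\frac{1-d}{d}\Big(2-d-(1-p)-\frac{1-d}{1-p}\Big).
$$

By the AM–GM inequality, $\Psi$ is largest at $p=1-\sqrt{1-d}\in(0,d)$. Its maximum is

$$
\frac{1-d}{d}\big(1-\sqrt{1-d}\big)^2=\frac{d(1-d)}{(1+\sqrt{1-d})^2}.
$$

**Lower bound.** Take $\mathbf x_m\to\mathbf x_0$ and $\eta$ as in Lemma 13, with $p=1-\sqrt{1-d}$. Let $q$ be the probability that $\lambda_L(\mathbf x_0,\eta)\ge(1-d)p$. Lemma 13 and Fatou's lemma give

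$$
\mathbb E\,\lambda_L(\mathbf x_0,\eta)\ge q(1-d)p,\qquad
\liminf_m\mathbb E\,\lambda_L(\mathbf x_m,\eta)\ge(1-q)(d-p).
$$

The larger of the two right-hand sides is smallest when they are equal. Their common value is then $\Psi(p)$.

**Upper bound.** Let $\theta$ be uniform on $(0,1)$, and let $k$ and $p$ be as in Lemma 14. If $p\ge d$, both bounds in that lemma vanish. If $p<d$, then (3) gives

$$
\Pr(p\le p_\theta)=\frac{d-p}{d(1-p)},\qquad \Pr(p>p_\theta)=\frac{(1-d)p}{d(1-p)} .
$$

Each of the two bounds in Lemma 14 therefore has expectation $\Psi(p)$, which is at most the stated value. ∎
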